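\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}

\title{Thin Shell + Hidden Cones =\\ Near-Tight Bounds for Truncated Log-Sobolev}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An isotropic logconcave density in $\R^n$ need not satisfy a log-Sobolev
inequality, but Lee and Vempala showed that its restriction to a ball of radius
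$O(\sqrt n)$ has log-Sobolev constant $\rho=\Omega(n^{-1/2})$. We ask how large
$\rho$ can be made by restricting to a set of given complexity that keeps most
of the mass, and we answer this up to logarithmic factors. A ball of radius
$\sqrt n+O(\log n)$ already gives $\rho=\Omega(n^{-1/3})$. Adding $N$
well-chosen slabs gives $1/\rho=\tilde O(1+(n/\log N)^{1/3})$. No family of sets
of VC dimension $N\ge n$ can beat $(n/\log N)^{1/3}$, even if the set is chosen
with full knowledge of the density. Thus $1/3$ is the exact exponent for
truncations of polynomial complexity, and we show that this remains true for
convex bodies. The truncations with $\rho=\Omega(1/\log n)$, recently shown to
exist, need descriptions of length $\exp(\Omega(n/\log^3n))$. We also find the
trade-off for polytopes, and the order of the worst log-Sobolev constant in a
centered ball of any given radius.
\end{abstract}

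\section{Introduction}

This paper studies how much the log-Sobolev constant of a logconcave density can
be improved by discarding a small part of its mass. We begin with the
definitions. A density is \emph{isotropic} if it has mean zero and identity
covariance, and a convex body is isotropic if its uniform density
is.\footnote{The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and
$c,C$ are positive universal constants. The dimension $n$ is assumed larger than
a universal constant throughout.}

\begin{defn}
The \emph{log-Sobolev constant} $\rho(p)$ of a density $p$ in $\R^n$ is the
largest $\rho\ge0$ for which
$\rho\int f^2\log f^2\,dp\le2\int|\nabla f|^2dp$ holds for all smooth $f$ with
$\int f^2dp=1$. The \emph{truncation} of $p$ to a set $S$ is the density
$p_S=p\,1_S/p(S)$.
\end{defn}

The Poincar\'e constant governs the mixing of local random walks from a warm
start, and $\rho$ governs it from an arbitrary start. The first is now
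understood: the conjecture of Kannan, Lov\'asz and Simonovits (KLS) has been
proved. We state it with its standard consequence \cite{GM83}.

\begin{thm}[\cite{SZ26,BKL26,BK26}]\label{thm:kls}
Isotropic logconcave densities $p$ satisfy a Poincar\'e inequality with a
universal constant. Hence $p(|g-\E_pg|\ge u)\le2e^{-cu}$ for every
$1$-Lipschitz $g$ and $u\ge0$.
\end{thm}

The log-Sobolev constant admits no such bound, since a single exponential tail
makes it zero. Answering a question of Frieze and Kannan, Lee and Vempala found
its dependence on the diameter.

\begin{thm}[\cite{LV17}]\label{thm:lv}
An isotropic logconcave density whose support has diameter $D$ satisfies
$\rho(p)\gtrsim1/D$. Truncated cones show that this order is optimal.
\end{thm}

They apply this after truncating $p$ to a ball of radius $O(\sqrt n)$. This
loses almost no mass and gives $1/\rho\lesssim\sqrt n$, which leads to their
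bound of about $n^{2.5}$ proper steps for the ball walk. A version for general
covariance is used for cold-start sampling in \cite{KV25}. Bizeul \cite{Biz23}
bounded $1/\rho$ by the $\psi_1$ norm of $|x|^2-\E|x|^2$. That norm can be of
order $\sqrt n$ even after the tightest truncation to a ball.

Every set holding half of the mass has diameter $\Omega(\sqrt n)$, so
Theorem~\ref{thm:lv} cannot give more. Yet much better truncations exist. This
was shown by Brazitikos, using the following solution of a conjecture of Bizeul,
which we state in terms of tails.

\begin{thm}[\cite{OAI26}]\label{thm:subg}
Let $\pi$ be a logconcave density with $\pi(\theta\cdot x>t)\le e^{-t^2/L}$ for
all unit vectors $\theta$ and all $t\ge\sqrt L$. Then $\rho(\pi)\gtrsim1/L$.
\end{thm}

\begin{thm}[{\cite[Theorem 10.1]{Bra26}}]\label{thm:core}
For every isotropic logconcave $p$ and $0<\varepsilon<1/2$ there is a convex
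body $S$ with $p(S)\ge1-\varepsilon$ and
$1/\rho(p_S)\lesssim\log(n/\varepsilon)$. This order is optimal.
\end{thm}

Theorem~\ref{thm:core} does not say how complicated $S$ is. So there is a very
simple set that achieves $\sqrt n$, and an abstract one that achieves $\log n$.
\emph{What can be achieved with a given number of cuts, or with any set that has
a description of a given length?}

\subsection{Results}

Our first result is that the ball does better than $\sqrt n$ if its radius is
chosen with care. Write
\[
B_\Delta=\{x:|x|^2\le n+\Delta\}.
\]

\begin{thm}\label{thm:ball}
Let $p$ be isotropic and logconcave, and let $\Delta\ge0$ satisfy
$p(B_\Delta)\ge1/2$. Then
\[
1/\rho(p_{B_\Delta})\lesssim n^{1/3}+\sqrt\Delta .
\]
In particular, the centered ball $S$ of radius $\sqrt n+C\log n$ has
$p(S)\ge1-n^{-2}$ and $\rho(p_S)\gtrsim n^{-1/3}$.
\end{thm}

The next two theorems are our main result. A \emph{slab} is a set
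$\{x:|\theta\cdot x|\le w\}$.

\begin{thm}\label{thm:upper}
Let $p$ be isotropic and logconcave, let $N\ge n$, and put $k=\log N/\log n$.
\begin{enumerate}
\item[(a)] Some intersection $S$ of a ball and $N$ slabs has $p(S)\ge1-1/n$ and
\[
1/\rho(p_S)\lesssim(n/k)^{1/3}+\log n .
\]
\item[(b)] If $k\ge20$, some intersection $S$ of at most $3N$ slabs has
$p(S)\ge1-1/n$ and
\[
1/\rho(p_S)\lesssim\sqrt n/k+(n/k)^{1/3}+\log n .
\]
\end{enumerate}
\end{thm}

For the converse we measure complexity by VC dimension. The sets that can be
written with $N$ bits, in any fixed encoding, form a family of VC dimension at
most $N$. Sublevel sets of polynomials of degree $d$ have VC dimension at most
$(n+1)^d$. Intersections of $N$ halfspaces have VC dimension $O(nN\log N)$
\cite{BEHW89}.

\begin{thm}\label{thm:lower}
Let $N\ge n$.
\begin{enumerate}
\item[(a)] Let $\F$ be any family of Borel sets in $\R^n$ of VC dimension at
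most $N$. There is an even isotropic logconcave density $p$ such that every
$S\in\F$ with $p(S)\ge1/2$ has
\[
1/\rho(p_S)\gtrsim(n/\log N)^{1/3}.
\]
\item[(b)] There is an even isotropic logconcave density $p$ such that every
intersection $S$ of $N$ halfspaces with $p(S)\ge1/2$ has
\[
1/\rho(p_S)\gtrsim\sqrt n/\log N+(n/\log N)^{1/3}.
\]
\end{enumerate}
\end{thm}

The sets in (a) need not be convex, and $S$ may depend on $p$ in any way. With
polynomially many linear cuts, the exponent $1/2$ of Lee and Vempala is therefore
optimal. One quadratic cut lowers it to $1/3$. After that, no description of
length $\exp(n^{o(1)})$ lowers it further. To reach the bound $O(\log n)$ of
Theorem~\ref{thm:core} one needs $\log N\gtrsim n/\log^3n$, and
$\log N\asymp n/\log^2n$ is enough.

The exponent $1/3$ is also the limit for uniform densities. This needs a
different construction.

\begin{thm}\label{thm:body}
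Let $\F$ have VC dimension at most $N$, where $N\ge n$. There is a symmetric
isotropic convex body whose uniform density $p$ satisfies
$1/\rho(p_S)\gtrsim n^{1/3}/\log^2N$ for every $S\in\F$ with $p(S)\ge1/2$.
\end{thm}

The extremal examples in \cite{LV17} have $D\ge2\sqrt n$, whereas an isotropic
density can live in a ball of radius $\sqrt{n+2}$. The next theorem covers all
radii from this one upward, with no logarithmic loss.

\begin{thm}\label{thm:radius}
For $\Delta\ge2$, the supremum of $1/\rho(p)$ over isotropic logconcave
densities supported in $B_\Delta$ has order
\[
\begin{cases}
\Delta & \text{if }2\le\Delta\le n^{1/3},\\
n^{1/3} & \text{if }n^{1/3}\le\Delta\le n^{2/3},\\
\sqrt\Delta & \text{if }\Delta\ge n^{2/3}.
\end{cases}
\]
\end{thm}

The upper bound $O(\Delta)$ also follows from \cite[Theorem 6]{Biz23}, and the
range $\Delta\ge n$ is Theorem~\ref{thm:lv}. Finally, we show in
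Section~\ref{sec:mix} that the Gaussian analogue of the ball walk mixes in
$\tilde O(n^{7/3})$ steps from every starting point after truncation to a ball.
No convex truncation of polynomial complexity improves this exponent.

\begin{rem}
The main terms in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor
$(\log n)^{1/3}$ in (a), and by at most $\log n$ in (b). We do not close these
gaps, and we do not determine the trade-off for convex bodies when $\log N$ is a
power of $n$. In the lower bounds the family is fixed before the density, so they
do not cover sets defined through an oracle for $p$.
\end{rem}

\section{Approach: the price of a long tail}

If a linear function exceeds its median by $t$ with probability $e^{-q}$, then
$1/\rho\gtrsim t^2/q$. A truncation helps by raising the price $q$ of moving a
distance $t$. There are two ways to raise it.

\begin{enumerate}
\item Inside a tight ball, moving a distance $t$ in one direction forces the
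squared length of the other coordinates to drop by $t^2$. This costs about
$t^4/n$ (Lemma~\ref{lem:mid}).
\item A tail of the form $e^{-st}$ costs $st$. By Theorem~\ref{thm:kls} we always
have $s\gtrsim1$. Removing $N$ greedily chosen caps raises $s$ to roughly
$\sqrt{\log N}$ in every direction (Lemma~\ref{lem:greedy}).
\end{enumerate}

The ratio $t^2/(st+t^4/n)$ is largest when $t^3\asymp sn$, where it has order
$(n/s^2)^{1/3}$. This is the upper bound.

For the lower bound we attach tails of slope $s\asymp\sqrt{\log N}$ to a Gaussian
in $N^4$ random directions. Together they carry almost no mass. In each tail we
place a translated and slightly shrunken Gaussian. A family of VC dimension $N$
cannot distinguish the average of these from the original Gaussian. So every set
of the family that keeps the bulk also keeps one of the tails.

For convex bodies the tails become cones, and a new difficulty appears: the body
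to which we attach the cones is itself a perfect truncation. That body must
therefore also be hard to describe. We take a ball whose radial function is
perturbed by a Gaussian random polynomial.

\section{Preliminaries}

\subsection{Concentration and logconcave densities}

Herbst's argument shows that $\pi(g-\E_\pi g\ge u)\le e^{-\rho(\pi)u^2/2}$ for
any density $\pi$ and any $1$-Lipschitz $g$. For a unit vector $\theta$ and
$a<b$, this gives
\begin{equation}\label{eq:herbst}
\rho(\pi)\,(b-a)^2\le4\log\frac1{\pi(\theta\cdot x\le a)\,\pi(\theta\cdot x\ge b)} .
\end{equation}
Also $1/\rho(\pi)\ge\Var_\pi(x_1)$. A one-dimensional isotropic logconcave
density is at most $1$. So if $p$ is isotropic and logconcave and $p(S)\ge1/2$,
the marginals of $p_S$ have density at most $2$, and
\begin{equation}\label{eq:trivial}
1/\rho(p_S)\gtrsim1 .
\end{equation}

\begin{thm}[\cite{Mil10}]\label{thm:milman}
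Let $\pi$ be logconcave. Suppose that $\dist(A,B)^2\le L\log(1/\pi(B))$ for all
closed sets $A,B$ with $\pi(A)\ge1/2$. Then $\rho(\pi)\gtrsim1/L$.
\end{thm}

\begin{thm}[\cite{BM26}]\label{thm:bm}
If $p$ is isotropic and logconcave, then $p(|x|\le\sqrt n-u)\le e^{-cu^2}$ for
all $u\ge0$. Consequently $p(|x|^2\le n-u)\le e^{-cu^2/(4n)}$.
\end{thm}

Eldan and Lehec proved the next inequality with an extra third-moment parameter.
Letwin showed that this parameter is bounded.

\begin{thm}[\cite{EL14,Let26}]\label{thm:el}
Let $X$ be isotropic and logconcave, and let $G$ be standard Gaussian in $\R^n$.
Every seminorm $\varphi$ satisfies
$\E\varphi(X)\lesssim\sqrt{\log n}\;\E\varphi(G)$.
\end{thm}

\subsection{Sets of low complexity}

We write $\gamma$ for the standard Gaussian density in $\R^n$ and $\KL$ for
relative entropy.

\begin{thm}[Nazarov's inequality \cite{Naz03,CCK17}]\label{thm:naz}
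For unit vectors $a_1,\dots,a_N$, reals $b_i$ and $\delta>0$,
\[
\gamma(a_i\cdot x\le b_i\ \forall i)-\gamma(a_i\cdot x\le b_i-\delta\ \forall i)
\le\delta\big(\sqrt{2\log N}+2\big).
\]
\end{thm}

\begin{lem}\label{lem:vc}
Let $\F$ have VC dimension at most $V$. Let $\nu_1,\dots,\nu_M$ be random
densities, and given them draw $x_j\sim\nu_j$ independently. Suppose that the
unconditional law of $(x_1,\dots,x_M)$ is within $\delta$ in total variation of
$\bar\nu^{\otimes M}$, for a fixed density $\bar\nu$. Then
\[
\E\sup_{S\in\F}\Big|\frac1M\sum_j\nu_j(S)-\bar\nu(S)\Big|\le C\sqrt{V/M}+\delta .
\]
\end{lem}

\begin{proof}
All the measures have densities, so we may replace $\F$ by a countable subfamily
that is dense in it in $L^1(\gamma)$. By Jensen's inequality the left side can
only increase when $\nu_j(S)$ is replaced by $1_S(x_j)$. For independent samples
from $\bar\nu$, the resulting expectation is at most $C\sqrt{V/M}$
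\cite[Theorem 8.3.23]{Ver18}. Changing the law costs at most $\delta$.
\end{proof}

\section{Main proof: the upper bounds}

In this section $p$ is isotropic and logconcave.

\subsection{Midpoints in a thin ball}

We combine Theorem~\ref{thm:bm} with the midpoint argument for uniformly convex
bodies, as in \cite{ABV98}.

\begin{lem}\label{lem:mid}
Let $A,B\subseteq B_\Delta$ be closed sets at distance $d$, with
$p(A)p(B)\ge e^{-q}$. Then
\[
d^2\lesssim\Delta+\sqrt{nq}.
\]
If $p$ is supported in $B_\Delta$, then also $d^2\lesssim\Delta(1+q)$.
\end{lem}

\begin{proof}
Let $W(x)=n+\Delta-|x|^2$. By the parallelogram law, $W\ge d^2/4$ on $(A+B)/2$.
Logconcavity gives
\[
p(W\ge d^2/4)\ge\sqrt{p(A)p(B)}\ge e^{-q/2}.
\]
If $d^2/4>\Delta$, Theorem~\ref{thm:bm} bounds the left side by
$\exp(-c(d^2/4-\Delta)^2/n)$. This proves the first claim.

If $p$ is supported in $B_\Delta$, then $W$ is nonnegative on the support and has
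mean $\Delta$. Since $W$ is concave, $u\mapsto p(W\ge u)$ is logconcave. It
equals $1$ at $0$ and is at most $1/2$ at $2\Delta$. Hence
$p(W\ge u)\le2^{-u/(2\Delta)}$ for $u\ge2\Delta$, which proves the second claim.
\end{proof}

We will use the lemma through the following implication, valid for $k\ge1$:
\begin{equation}\label{eq:combine}
d\lesssim\frac q{\sqrt k}\quad\text{and}\quad d^2\lesssim\Delta+\sqrt{nq}
\qquad\Longrightarrow\qquad
d^2\lesssim\Big(\sqrt{\Delta/k}+(n/k)^{1/3}\Big)q .
\end{equation}
Indeed, if $d^2\lesssim\Delta$, then $d^2\lesssim\sqrt\Delta\cdot q/\sqrt k$.
Otherwise $d^4\lesssim nq$, and $d^6=d^4\cdot d^2\lesssim nq^3/k$.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $\pi=p_{B_\Delta}$. Take closed sets $A,B\subseteq B_\Delta$ at distance
$d>0$ with $\pi(A)\ge1/2$, and put $q=\log(1/\pi(B))$. Then $q\ge\log2$ and
$p(A)p(B)\ge e^{-q}/8\ge e^{-4q}$. Theorem~\ref{thm:kls}, applied to
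$\dist(\cdot,A)$, gives $d\lesssim q$. Lemma~\ref{lem:mid} and
\eqref{eq:combine} with $k=1$ give $d^2\lesssim(\sqrt\Delta+n^{1/3})q$. Now apply
Theorem~\ref{thm:milman}.

The ball of radius $\sqrt n+C\log n$ has mass at least $1-n^{-2}$ by
Theorem~\ref{thm:kls}. It equals $B_{\Delta_0}$ with
$\Delta_0\asymp\sqrt n\log n\lesssim n^{2/3}$.
\end{proof}

If $p$ is supported in $B_\Delta$, the second part of Lemma~\ref{lem:mid} gives
$1/\rho(p)\lesssim\Delta$ in the same way. Together these bounds prove the upper
bound in Theorem~\ref{thm:radius}.

\subsection{Greedy slabs}

\begin{lem}\label{lem:greedy}
Let $N\ge n$ and $k=\log N/\log n$. There is an intersection $Q$ of $N$ slabs
with $p(Q)\ge1-n^{-2}$ and the following property. For every convex
$S\subseteq Q$ with $p(S)\ge1/2$, every unit vector $\theta$ and every $t\ge C$,
\[
q(t):=-\log p_S(\theta\cdot x>t)\gtrsim\min\Big\{\frac{t^2}{\log n},\ t\sqrt k\Big\}.
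\]
\end{lem}

\begin{proof}
Let $w_j=C_0\sqrt{\log n\cdot\log(n+j)}$, where $C_0$ is a large constant, and
let $Q_0=\R^n$. For $j=1,\dots,N$, choose a unit vector $\theta_j$ maximizing
$p(Q_{j-1}\cap\{|\theta_j\cdot x|>w_j\})$, and set
$Q_j=Q_{j-1}\cap\{|\theta_j\cdot x|\le w_j\}$. Put $Q=Q_N$.

We first bound the mass removed. Consider the seminorm
$\varphi(x)=\max_j|\theta_j\cdot x|/\sqrt{\log(n+j)}$. Since
$\P(\varphi(G)>u)\le2\sum_j(n+j)^{-u^2/2}$, we have $\E\varphi(G)\lesssim1$. So
$\E_p\varphi\lesssim\sqrt{\log n}$ by Theorem~\ref{thm:el}. The function
$\sqrt{\log n}\,\varphi$ is $1$-Lipschitz with mean $O(\log n)$, and $Q$ is the
set where it is at most $C_0\log n$. Theorem~\ref{thm:kls} gives
$p(Q)\ge1-n^{-2}$.

The pieces removed in the first $j$ steps are disjoint. So one of them, say the
$i$-th, has mass at most $1/j$. Since $Q\subseteq Q_{i-1}$ and $w_i\le w_j$, the
choice of $\theta_i$ gives
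\[
p(Q\cap\{|\theta\cdot x|>w_j\})\le1/j\qquad\text{for every unit vector }\theta .
\]
Hence $q(w_j)\ge\log(j/2)\gtrsim w_{j+1}^2/\log n$ for $n\le j\le N$. As $q$ is
nondecreasing, this proves the claim for $w_n\le t\le w_N$. For
$C\le t\le w_n\asymp\log n$, Theorem~\ref{thm:kls} gives
$q(t)\gtrsim t\gtrsim t^2/\log n$. Finally, $q$ is convex because $p_S$ is
logconcave, and $0\le q(-2)\le\log2$ by Chebyshev's inequality. So for $t\ge w_N$,
\[
q(t)\ge\frac{t+2}{w_N+2}\,\log\frac N4\gtrsim t\sqrt k. \qedhere
\]
\end{proof}

\begin{lem}\label{lem:tails}
Let $S\subseteq Q\cap B_\Delta$ be closed and convex with $p(S)\ge1/2$, and let
\[
L=C\Big(\log n+\sqrt{\Delta/k}+(n/k)^{1/3}\Big).
\]
Then $p_S(\theta\cdot x>t)\le e^{-t^2/L}$ for all unit vectors $\theta$ and all
$t\ge\sqrt L$.
\end{lem}

\begin{proof}
Let $q=q(t)$, which we may assume finite. Since $t$ is large, $q\ge1$. By
Lemma~\ref{lem:greedy}, either $t^2\lesssim q\log n$, and we are done, or
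$t\lesssim q/\sqrt k$. In the second case, apply Lemma~\ref{lem:mid} to
$S\cap\{\theta\cdot x\le2\}$ and $S\cap\{\theta\cdot x\ge t\}$. These sets have
mass at least $1/4$ and $e^{-q}/2$, so $t^2\lesssim\Delta+\sqrt{nq}$. Now use
\eqref{eq:combine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Take $S=Q\cap B_{\Delta_0}$. Since $\Delta_0\lesssim n^{2/3}$ and $k\ge1$, we have
$\sqrt{\Delta_0/k}\lesssim(n/k)^{1/3}$. Apply Lemma~\ref{lem:tails} and
Theorem~\ref{thm:subg}.
\end{proof}

\subsection{Replacing the ball by slabs}

We imitate the ball by a random polytope of the kind used in \cite{Naz03}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $R^2=n+\Delta_0$ and $\eta=20/k\le1$, and define $\Delta$ by
$n+\Delta=(1+\eta)R^2$. Then $\Delta\lesssim n/k+\Delta_0$. Let
$\Phi(u)=\P(|g|>u)$ for a standard normal $g$, and choose $u$ with
$\Phi(u)=1/(n^2N)$. Then $u^2\ge\log N$. With independent standard Gaussian
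vectors $G_i$, put
\[
P=\{x:|G_i\cdot x|\le Ru\text{ for }i=1,\dots,N\}.
\]
A point with $|x|\le R$ lies outside $P$ with probability at most $n^{-2}$. The
function $e^{v^2/2}\Phi(v)$ is decreasing. So a point outside $B_\Delta$ violates
each constraint with probability at least
\[
\Phi\big(u/\sqrt{1+\eta}\big)\ge e^{\eta u^2/4}\Phi(u)\ge n^3/N ,
\]
and it lies in $P$ with probability at most $e^{-n^3}$. By Markov's inequality we
can fix $P$ with $p(P)\ge1-6n^{-2}$ and $p(P\setminus B_\Delta)\le3e^{-n^3}$.

Let $S=Q\cap P\cap[-C\log n,C\log n]^n$. Then $p(S)\ge1-1/n$, and $|x|\le n$ on
$S$. Lemma~\ref{lem:tails}, applied to $S\cap B_\Delta$, shows that
\[
p_S(\theta\cdot x>t)\le e^{-t^2/L}+6e^{-n^3}1_{t\le n}\le2e^{-t^2/L}
\qquad(t\ge\sqrt L).
\]
Here $L\lesssim\log n+\sqrt n/k+(n/k)^{1/3}$. Theorem~\ref{thm:subg}, with $4L$ in
place of $L$, finishes the proof.
\end{proof}

\section{Consequences for mixing}\label{sec:mix}

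The \emph{proximal walk} \cite{LST21} for a logconcave density $\pi$ moves from
$x$ to $y\sim N(x,hI)$, and then to a point $x'$ with density proportional to
$\pi(x')e^{-|x'-y|^2/(2h)}$. For a convex body and $h=n^{-2}$, it is the Gaussian
analogue of the proper steps of the ball walk with step size $1/\sqrt n$
\cite{KVZ24}. Let $t_{\rm mix}$ be the number of steps needed to come within
$1/4$ of $\pi$ in total variation from every point of the support. We count steps
of this chain, not oracle calls. The following lemma records standard arguments.

\begin{lem}\label{lem:mix}
If the support of $\pi$ has diameter at most $D$, where $D\ge2$, and if $h\le1$,
then
\[
t_{\rm mix}\lesssim\Big(1+\frac1{h\rho(\pi)}\Big)\log\frac Dh
\qquad\text{and}\qquad
\frac1{\rho(\pi)}\lesssim1+h\,t_{\rm mix}\log D .
\]
\end{lem}

\begin{proof}
After one step from any point, the relative entropy to $\pi$ is at most
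$D^2/(2h)$, by convexity and data processing. Each further step divides it by at
least $1+h\rho(\pi)$ \cite{CCSW22}. Pinsker's inequality gives the first bound.

Let $P$ be the transition operator and let $f$ be $1$-Lipschitz. Each half-step
draws from a $(1/h)$-strongly logconcave density. The gradient of the
conditional mean of $f$ is $\mathrm{Cov}(f,x)/h$, which has norm at most $1$ by
the Brascamp--Lieb inequality. So half-steps preserve $1$-Lipschitz functions. It
follows that $f(x_m)-P^mf(x_0)$ is a sum of $2m$ martingale differences, each
conditionally subgaussian with variance proxy $h$. For
$m=t_{\rm mix}\lceil\log_2D\rceil$, the oscillation of $P^mf$ on the support is
at most $1$. Taking $x_0\sim\pi$ gives
$\pi(|f-\E_\pi f|\ge1+u)\le2e^{-u^2/(4mh)}$. Apply this to $f=\dist(\cdot,A)$ and
use Theorem~\ref{thm:milman}.
\end{proof}

An isotropic convex body has diameter $O(n)$, so Theorems~\ref{thm:ball}
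and~\ref{thm:body} give the following.

\begin{cor}
Let $h=n^{-2}$. If an isotropic logconcave density is truncated to the ball of
radius $\sqrt n+C\log n$, then $t_{\rm mix}\lesssim n^{7/3}\log n$. Conversely,
let $\F$ be a family of convex sets of VC dimension at most $n^a$, with $a$ fixed
and $n$ large. There is an isotropic convex body for which every truncation from
$\F$ keeping half of the volume has $t_{\rm mix}\ge c(a)\,n^{7/3}/\log^3n$.
\end{cor}

\section{Optimality of the bounds}

This section uses only classical tools. In particular, it does not depend on
Theorems~\ref{thm:kls}, \ref{thm:subg}, \ref{thm:bm} or~\ref{thm:el}.

\subsection{A weighted cone in a thin ball}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:radius}]
Let $m=n-1$. Take $\ell\ge8$ and $a\ge0$ with $a\ell\le m/2$ and $a^2\ell\le m$.
Let $(Y,Z)\in\R\times\R^m$ have the logconcave density proportional to
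$e^{(a-1)y}$ on
\[
\{(y,z):0\le y\le\ell,\ |z|\le1-ay/m\}.
\]
The density of $Y$ is proportional to $e^{(a-1)y}(1-ay/m)^m$, which lies between
$e^{-2y}$ and $e^{-y}$ on $[0,\ell]$. Hence $\E Y\le4$, $\Var\,Y\asymp1$,
$\P(Y\le1)\gtrsim1$ and $\P(Y\ge\ell-1)\ge e^{-2\ell}$. The vector
\[
X=\Big(\frac{Y-\E Y}{\sqrt{\Var\,Y}},\ \kappa Z\Big),\qquad
\kappa^2=\frac{m+2}{\E(1-aY/m)^2},
\]
is isotropic, and \eqref{eq:herbst} shows that its law has $1/\rho\gtrsim\ell$.
We have $m\le\kappa^2\le m+C(1+a)$. So for a universal constant $C_1$,
\[
|X|^2\le C_1(1+Y^2)+\kappa^2(1-aY/m)\le n+C(1+a)+(C_1\ell-a)Y .
\]
Thus $X\in B_\Delta$ for $a=0$ and $\ell=c\sqrt\Delta$. The same holds for
$a=C_1\ell$ and $\ell=c\min\{\Delta,n^{1/3}\}$. The larger of these two values of
$\ell$ has the claimed order. If it is less than $8$, use the uniform density on
$B_2$, which is isotropic, together with \eqref{eq:trivial}.
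\end{proof}

\subsection{A criterion}

The remaining constructions are only approximately isotropic, and the next lemma
includes the correction. We write $T\mu$ for the image of $\mu$ under a linear
map $T$.

\begin{lem}\label{lem:crit}
Let $\mu$ be an even logconcave density with covariance $\Sigma$. Put
$T=\Sigma^{-1/2}$ and $p=T\mu$. Let $t\ge8$ and $q\ge1$. Suppose there are
densities $\nu_j$ and unit vectors $\theta_j$ such that:
\begin{enumerate}
\item[(i)] $\KL(\nu_j\|\mu)\le q$ and $\nu_j(\theta_j\cdot x\ge t/2)\ge0.9$ for
all $j$;
\item[(ii)] every $S\in\F$ with $\mu(S)\ge0.49$ has $\nu_j(S)\ge0.3$ for some $j$;
\item[(iii)] $T$ changes $\mu$ and each $\nu_j$ by at most $0.01$ in total
variation.
\end{enumerate}
Then $1/\rho(p_S)\gtrsim t^2/q$ for every $S\in\F$ with $p(S)\ge1/2$.
\end{lem}

\begin{proof}
By (iii), $\mu(S)\ge0.49$. Take $j$ from (ii) and let
$B=S\cap\{\theta_j\cdot x\ge t/2\}$. Then $(T\nu_j)(B)\ge0.19$. Data processing
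gives
\[
(T\nu_j)(B)\,\log\frac1{p(B)}\le\KL(T\nu_j\|p)+\log2\le q+\log2 ,
\]
so $p(B)\ge e^{-Cq}$. Also $p(S\cap\{\theta_j\cdot x\le2\})\ge1/4$, since $p$ is
isotropic. Apply \eqref{eq:herbst}.
\end{proof}

\begin{rem}
The proof applies to any density that is at least $p/2$ on $S$. So the lower
bounds also hold for reweightings $wp$ within total variation distance $1/4$ of
$p$, provided $\{w\ge1/2\}\in\F$.
\end{rem}

\subsection{Hidden tails}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Intersections of $N$ halfspaces have VC dimension at most $N^3$. So (a) gives the
second term in (b), and for (b) it is enough to find a density that gives the
first term. Let $M=N^4$ and $s^2=200\log N$. We treat both parts together, with
\[
\text{(a)}\quad\tau=(s^2/n)^{1/3},\ \ \sigma^2=1-\tau;
\qquad\qquad
\text{(b)}\quad\tau=c/\log N,\ \ \sigma^2=1 .
\]
Put $t=\sqrt{\tau n}$. In both cases the goal is $1/\rho(p_S)\gtrsim t/s$. By
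\eqref{eq:trivial} we may assume that $t/s$ is large. Then $\tau\le1/2$ and
$t\ge8$.

\medskip\noindent\emph{The directions.}
Draw $y_1,\dots,y_M$ independently from $N(0,\tau I)$, and let
$\nu_j=N(y_j,\sigma^2I)$. Lemma~\ref{lem:vc} applies with $\delta=0$ and
$\bar\nu=N(0,(\sigma^2+\tau)I)$. So we can fix the $y_j$ such that
\[
\sup_{S\in\F}\Big|\frac1M\sum_j\nu_j(S)-\bar\nu(S)\Big|\le0.01
\]
and such that $0.9t\le|y_j|\le2t$ for at least $0.99M$ indices. Discard the other
indices, and put $\theta_j=y_j/|y_j|$.

We claim that $\bar\nu(S)\ge0.45$ whenever $S\in\F$ and $\gamma(S)\ge0.48$. In
case (a) this holds because $\bar\nu=\gamma$. In case (b), write
$S=\{a_i\cdot x\le b_i\ \forall i\}$ with unit vectors $a_i$. With probability at
least $1-2/N$ we have $\max_i|a_i\cdot G|\le2\sqrt{\log N}$. On this event,
$\sqrt{1+\tau}\,G\in S$ as soon as $a_i\cdot G\le b_i-\tau\sqrt{\log N}$ for all
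$i$. Theorem~\ref{thm:naz} gives $\bar\nu(S)\ge\gamma(S)-2/N-C\tau\log N$, which
proves the claim for small $c$. Consequently,
\begin{equation}\label{eq:hit}
\text{every }S\in\F\text{ with }\gamma(S)\ge0.48\text{ has }\nu_j(S)\ge0.3
\text{ for some retained }j .
\end{equation}

\medskip\noindent\emph{The density.}
Let $\Pi=\{x:|\theta_j\cdot x|\le s\ \forall j\}$ and define
\[
f(x)=\gamma(x)\exp\big(\tfrac12\dist(x,\Pi)^2\big)
=(2\pi)^{-n/2}\exp\Big(-\sup_{a\in\Pi}\big(a\cdot x-\tfrac12|a|^2\big)\Big).
\]
This function is even and logconcave, and $f\ge\gamma$. We have
$\gamma(\Pi^c)\le2Me^{-s^2/2}\le\gamma(x_1>s/2)$. The Gaussian isoperimetric
inequality then gives $\gamma(\dist(x,\Pi)>u)\le e^{-(u+s/2)^2/2}$. Therefore
\[
\int f-1=\int_0^\infty ue^{u^2/2}\,\gamma(\dist(x,\Pi)>u)\,du
\le e^{-s^2/8}\int_0^\infty ue^{-su/2}\,du\le N^{-25}.
\]
Let $\mu=f/\int f$. It is within $N^{-25}$ of $\gamma$ in total variation, so
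\eqref{eq:hit} gives condition (ii) of Lemma~\ref{lem:crit}.

\medskip\noindent\emph{Condition (i).}
Since $\dist(x,\Pi)\ge\theta_j\cdot x-s$, we have
\[
\tfrac12\dist(x,\Pi)^2\ge|y_j|\,\dist(x,\Pi)-\tfrac12|y_j|^2
\ge y_j\cdot x-s|y_j|-\tfrac12|y_j|^2 .
\]
That is, $f(x)\ge e^{-s|y_j|}\gamma(x-y_j)$. Hence
\[
\KL(\nu_j\|\mu)\le1+2st+\tfrac n2(\sigma^2-1-\log\sigma^2)\le1+2st+n(1-\sigma^2)^2 .
\]
The last term equals $n\tau^2=st$ in case (a), and it vanishes in case (b). So we
may take $q=4st$. Also $\nu_j(\theta_j\cdot x\ge t/2)\ge0.9$, because
$|y_j|\ge0.9t$.

\medskip\noindent\emph{Condition (iii).}
The one-dimensional marginals of $\mu$ are logconcave and give $[-1,1]$ mass at
least $0.6$. By Borell's lemma their fourth moments are $O(1)$. By
Cauchy--Schwarz, $\int(\theta\cdot x)^2(f-\gamma)\lesssim N^{-12}$ for every unit
vector $\theta$. Thus $\|T-I\|_\op\lesssim N^{-12}$. By Pinsker's inequality, $T$
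changes each of the Gaussians $\gamma$ and $\nu_j$ by $O(\sqrt n\,N^{-12})$ in
total variation. The same bound follows for $\mu$.

Lemma~\ref{lem:crit} now gives $1/\rho(p_S)\gtrsim t^2/q\asymp t/s$.
\end{proof}

\subsection{Hidden cones}

We now prove Theorem~\ref{thm:body}. Random bodies whose samples look rotation
invariant were used by Eldan \cite{Eld11} in a lower bound for volume estimation.
Ours are built from a Gaussian field.

Let $r$ be the least even integer that is at least $100\log N$, and set
\[
M=N^{10},\qquad s=2\sqrt r,\qquad\sigma^2=\frac n{16r^5},\qquad t=(s\sigma^2)^{1/3}.
\]
The goal is $1/\rho(p_S)\gtrsim\omega$, where $\omega=t/s=n^{1/3}/(4r^2)$. By
\eqref{eq:trivial} we may assume that $\omega$ is large. Below, $o(1)$ denotes a
quantity that tends to zero as $\omega\to\infty$, uniformly in everything else.
Note that $r\le n^{1/6}$ and $t/\sigma=\omega^{-1/2}=o(1)$. Define
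$\lambda,\beta,b$ by
\[
\lambda=st/n,\qquad\beta\sigma^2=t^2/2+n\log(1-\lambda),\qquad b=1-\beta .
\]
Since $st=o(t^2)$, we have $\lambda=o(1)$ and
$0\le\beta\le t^2/(2\sigma^2)=o(1)$.

We use coordinates $x=Re^{v/n}u$ with $u\in S^{n-1}$ and $v\in\R$, where
$R^2e^{2\sigma^2/n+2\sigma^2/n^2}=n+2$. Lebesgue measure is proportional to
$e^v\,dv\,du$. Let $H(u)=\sigma\langle\Gamma,u^{\otimes r}\rangle$, where the
tensor $\Gamma$ has independent standard normal entries. Thus
$\E H(u)H(u')=\sigma^2(u\cdot u')^r$. Define the symmetric star body
\[
K_0=\{x:v\le H(u)\}.
\]

\begin{lem}\label{lem:convex}
With probability at least $1-2e^{-rn/2}$ we have $\sup|H|\le n/(2r^2)$. On this
event $K_0$ is convex, and it lies between the centered balls of radii
$\sqrt n/2$ and $2\sqrt n$.
\end{lem}

\begin{proof}
We have $\E(H(u)-H(u'))^2\le\sigma^2r|u-u'|^2$. By the Sudakov--Fernique
inequality, $\E\sup H\le\sigma\sqrt{rn}=n/(4r^2)$. Gaussian concentration gives
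the first claim, and the two inclusions follow. On a great circle, $h=H/n$ is a
trigonometric polynomial of degree at most $r$, so $|h''|\le1/2$ by Bernstein's
inequality. The gauge of $K_0$ on that circle is $g=e^{-h}/R$, and
$g+g''=g\,(1+h'^2-h'')>0$. So every central planar section of $K_0$ is convex,
and hence so is $K_0$.
\end{proof}

For $a\in[1/2,1]$, let $\alpha_a$ be the probability measure on $K_0$
proportional to $e^{av}\,dv\,du$. In particular $\alpha_1$ is uniform on $K_0$.
Under $\alpha_a$, the direction $u$ has density proportional to $e^{aH(u)}$, and
$v=H(u)-\zeta/a$ with $\zeta$ an independent standard exponential. We compare it
with the deterministic measure $\bar\alpha_a$ under which $u$ is uniform and,
independently,
\[
v=a\sigma^2+\sigma g-\zeta/a,\qquad g\sim N(0,1).
\]
Our choice of $R$ makes $\bar\alpha_1$ isotropic. The next proof is a Gaussian
interpolation of the kind used for spin glasses at high temperature
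\cite{CN95,Tal11}.

\begin{lem}\label{lem:replica}
Draw $H$, and then draw $M$ independent points from $\alpha_a$. Their joint law
is within $o(1)$ of $\bar\alpha_a^{\otimes M}$ in total variation.
\end{lem}

\begin{proof}
Let $F(\mathbf u,\mathbf v)$ be smooth and compactly supported on
$(S^{n-1})^M\times\R^M$, with $|F|\le1$. For $z\in[0,1]$ and $\mathbf h\in\R^M$,
put
\[
U_z(\mathbf u,\mathbf h)=\E\,F\Big(\mathbf u,\
\big(h_l+(1-z)a\sigma^2+\sqrt{1-z}\,\sigma g_l-\zeta_l/a\big)_{l\le M}\Big),
\]
with independent $g_l$ and $\zeta_l$. Writing $\partial_l=\partial/\partial h_l$,
we have $\partial_zU_z=-\sigma^2\sum_l(\frac12\partial_l^2+a\partial_l)U_z$.

Define $H_z$ like $H$, with the entries of $\Gamma$ replaced by independent
Brownian motions at time $z$. Let $\langle\cdot\rangle$ denote the average over
independent points $u_1,u_2,\dots$ with density proportional to $e^{aH_z}$, and
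set
\[
\phi(z)=\E\big\langle U_z\big(\mathbf u,(H_z(u_l))_{l\le M}\big)\big\rangle .
\]
Then $\phi(1)=\E\,\alpha_a^{\otimes M}(F)$ and
$\phi(0)=\bar\alpha_a^{\otimes M}(F)$. The bracket is the ratio of
$\int U_z\,e^{a\sum_lH_z(u_l)}d\mathbf u$ to $(\int e^{aH_z})^M$. Put
$D_l=\partial_l+a$ and $\xi_{lm}=(u_l\cdot u_m)^r\ge0$. It\^o's formula, applied
to this ratio, gives
\begin{align*}
\phi'(z)=\E\langle\partial_zU_z\rangle+\frac{\sigma^2}2\,\E\Big\langle
&\sum_{l,m\le M}\xi_{lm}D_lD_mU_z-2Ma\sum_{l\le M}\xi_{l,M+1}D_lU_z\\
&+M(M+1)a^2\xi_{M+1,M+2}\,U_z-Ma^2U_z\Big\rangle .
\end{align*}
Since $\xi_{ll}=1$, the terms with $l=m$ and the last term together cancel
$\partial_zU_z$.

For a function $f$ of one variable we have
$(\partial+a)\,\E f(h-\zeta/a)=af(h)$. Hence $|D_lU_z|\le1$, and
$|D_lD_mU_z|\le1$ for $l\ne m$. Counting the remaining terms, we get
\[
|\phi'(z)|\le2M^2\sigma^2\,\E\langle\xi_{12}\rangle .
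\]
The field $H_z$ has the law of $\sqrt z\,H$. So by Lemma~\ref{lem:convex}, outside
an event of probability $2e^{-rn/2}$, the density of $(u_1,u_2)$ with respect to
the uniform law is at most $e^{2n/r^2}$. Under the uniform law,
$|u_1\cdot u_2|>1/2$ has probability at most $2e^{-n/8}$. Therefore
\[
\E\langle\xi_{12}\rangle\le2^{-r}+2e^{2n/r^2-n/8}+2e^{-rn/2}\le2^{1-r}.
\]
It follows that $|\phi(1)-\phi(0)|\le4N^{21}2^{-r}=o(1)$, uniformly in $F$.
\end{proof}

The value of $\beta$ was chosen so that reweighting and shrinking cancel the
radial effect of a shift of length $t$.

\begin{lem}\label{lem:radial}
Let $\bar\nu$ be the law of $(1-\lambda)X+t\theta$, where $X\sim\bar\alpha_b$ and
$\theta$ is an independent uniform unit vector. Then $\bar\nu$ is within $o(1)$
of $\bar\alpha_1$ in total variation.
\end{lem}

\begin{proof}
Both laws are rotation invariant, so it is enough to compare the laws of
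$(v-\sigma^2)/\sigma$. Under $\bar\alpha_1$ this variable is $g-\zeta/\sigma$,
whose law is within $o(1)$ of $N(0,1)$.

The $v$-coordinate of $(1-\lambda)X$ is $V=\sigma^2-t^2/2+\sigma g-\zeta/b$. Let
$u$ be the direction of $X$ and put $w=\sqrt n\,\theta\cdot u$. Then $w$ is
independent of $(g,\zeta)$, and $\E w^2=1$. Adding $t\theta$ changes $V$ to
$\Psi(V)$, where
\[
\Psi(v)=v+\frac n2\log\Big(1+\frac{2tw}{\sqrt n\,\varrho}+\frac{t^2}{\varrho^2}\Big),
\qquad\varrho=Re^{v/n}.
\]
Fix $J$, and suppose that $|g|,|w|,\zeta\le J$. At $v=V$ we then have
$\varrho^2=n+O_J(t^2+\sigma)$. Consequently
\[
\Psi(V)=V+\frac{t^2}2+O_J\Big(t+\frac{t^4}n+\frac{t^2\sigma}n\Big),
\qquad\Psi'(V)=1+O_J\Big(\frac{t^2}n\Big).
\]
Here $t^4/n=st\sigma^2/n\le t$ and $t^2\sigma/n\le t$, so the first error term is
$O_J(t)=o(\sigma)$. For fixed $w$ and $\zeta$, the map
$g\mapsto(\Psi(V)-\sigma^2)/\sigma$ therefore tends to the identity in
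$C^1[-J,J]$, uniformly over $|w|,\zeta\le J$. By the change of variables formula,
the law of $(\Psi(V)-\sigma^2)/\sigma$ is within $o(1)+O(J^{-2})$ of $N(0,1)$.
Let $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:body}]
Let $\theta_1,\dots,\theta_M$ be independent uniform unit vectors, independent of
$H$. Put
\[
K=\mathrm{conv}\big(K_0\cup\{\pm(n/s)\theta_j:j\le M\}\big),
\]
and let $\mu$ be uniform on $K$. Let $\nu_j$ be the law of
$(1-\lambda)X+t\theta_j$ for $X\sim\alpha_b$. It is supported in $K$, because
$t=\lambda n/s$. We claim that with probability $1-o(1)$, the event of
Lemma~\ref{lem:convex} holds together with
\begin{gather}
\sup_{S\in\F}\Big|\frac1M\sum_j\nu_j(S)-\alpha_1(S)\Big|\le0.01,\label{eq:e1}\\
\|\E_{\alpha_a}xx^T-\E_{\bar\alpha_a}xx^T\|_\op\le n^{-3}
\quad\text{and}\quad|\E_{\alpha_a}v-\E_{\bar\alpha_a}v|\le1
\quad\text{for }a\in\{b,1\},\label{eq:e2}\\
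\vol(K)\le(1+n^{-6})\,\vol(K_0).\label{eq:e3}
\end{gather}

For \eqref{eq:e1}, Lemmas~\ref{lem:replica} and~\ref{lem:vc} show that
$\frac1M\sum_j\nu_j$ is close to $\bar\nu$, and that $\alpha_1$ is close to
$\bar\alpha_1$. In both cases the expected error, uniformly over $\F$, is $o(1)$.
Now use Lemma~\ref{lem:radial}.

For \eqref{eq:e2}, note that $|x|^4$ and $v^2$ have expectation $O(n^2)$ under
$\bar\alpha_a$. The same holds under $\alpha_a$ on the event of
Lemma~\ref{lem:convex}. Consider the empirical means of $xx^T$ and $v$ over
$M\ge n^{10}$ samples from $\alpha_a$. By Chebyshev's inequality, with
probability $1-o(1)$ they are within $n^{-3}/2$ of the $\alpha_a$-means. By
Lemma~\ref{lem:replica} and Chebyshev's inequality again, with probability
$1-o(1)$ they are also within $n^{-3}/2$ of the $\bar\alpha_a$-means.

For \eqref{eq:e3}, fix $H$ in the event of Lemma~\ref{lem:convex}. Write $h_K$
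for the support function and $S_{K_0}$ for the surface area measure. Minkowski's
first inequality states that
\[
\Big(\frac{\vol(K)}{\vol(K_0)}\Big)^{1/n}\le\int_{S^{n-1}}\frac{h_K}{h_{K_0}}\,dm,
\qquad dm=\frac{h_{K_0}\,dS_{K_0}}{n\,\vol(K_0)} .
\]
The probability measure $m$ does not depend on the $\theta_j$. Since
$h_{K_0}\ge\sqrt n/2$, the integrand at a unit vector $e$ is at most $2\sqrt n$.
It equals $1$ unless $|\theta_j\cdot e|>s/(2\sqrt n)$ for some $j$, which has
probability at most $2Me^{-s^2/8}\le2N^{-40}$. So the integral is at least $1$
and has mean at most $1+N^{-39}$. Markov's inequality gives \eqref{eq:e3}.

Fix an outcome with all these properties. We check the conditions of
Lemma~\ref{lem:crit}. By \eqref{eq:e3}, $\mu$ is within $n^{-6}$ of $\alpha_1$ in
total variation, so \eqref{eq:e1} gives condition (ii).

\medskip\noindent\emph{Condition (i).}
We have $\log(d\alpha_b/d\alpha_1)=-\beta v+\text{const}$. By \eqref{eq:e2},
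\[
\KL(\alpha_b\|\alpha_1)+\KL(\alpha_1\|\alpha_b)
=\beta(\E_{\alpha_1}v-\E_{\alpha_b}v)\le\beta(\beta\sigma^2+3)
\le\frac{t^4}{4\sigma^2}+1=\frac{st}4+1 .
\]
Therefore
\[
\KL(\nu_j\|\mu)=\KL(\alpha_b\|\alpha_1)+\log\frac{\vol(K)}{(1-\lambda)^n\,\vol(K_0)}\le4st .
\]
The variable $v$ is stochastically smaller under $\bar\alpha_b$ than under
$\bar\alpha_1$. So \eqref{eq:e2} gives $\E_{\alpha_b}xx^T\preceq2I$, and
Chebyshev's inequality gives $\nu_j(\theta_j\cdot x<t/2)\le8/t^2\le0.1$.

\medskip\noindent\emph{Condition (iii).}
We have $|x|\le n$ on $K$, so \eqref{eq:e2} and \eqref{eq:e3} give
$\|T-I\|_\op\lesssim n^{-3}$. The density of $\nu_j$ is proportional to
$|x-t\theta_j|^{-\beta n}$ on $t\theta_j+(1-\lambda)K_0$. Since
$\alpha_b(\kappa K_0)=\kappa^{bn}$ for $0<\kappa\le1$, all but $O(1/n)$ of the
mass of $\nu_j$ lies in
\[
t\theta_j+(1-\lambda)\big((1-n^{-2})K_0\setminus\tfrac12K_0\big).
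\]
Points of this region are at distance $\gtrsim n^{-3/2}$ from the boundary of the
support, and at distance $\gtrsim\sqrt n$ from $t\theta_j$. The map $T^{-1}$ moves
them by $O(n^{-5/2})$, and $\det T=1+O(n^{-2})$. So on this region the densities
of $\nu_j$ and $T\nu_j$ agree up to a factor $1+O(n^{-2})$, and their total
variation distance is $O(1/n)$. The same argument applies to $\alpha_1$, and
hence to $\mu$.

Lemma~\ref{lem:crit} with $q=4st$ now shows that the uniform density $p$ on the
symmetric isotropic body $TK$ has $1/\rho(p_S)\gtrsim t/s=\omega$ for every
$S\in\F$ with $p(S)\ge1/2$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABV98} J. Arias-de-Reyna, K. Ball and R. Villa. Concentration of the
distances in finite dimensional normed spaces. \emph{Mathematika} 45, 1998.
\bibitem{BK26} K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound
on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
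\bibitem{Biz23} P. Bizeul. On the log-Sobolev constant of log-concave vectors.
arXiv:2306.12997.
\bibitem{BKL26} P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the
Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
\bibitem{Bra26} S. Brazitikos. A quantitative reverse Harg\'e inequality and
applications in convex geometry. arXiv:2612.43060.
\bibitem{BM26} S. Brazitikos and E. Milman. Thin-shell implies small-ball
deviation via Gaussian tilts. arXiv:2608.20816.
\bibitem{CCSW22} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis
for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem{CCK17} V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of
Nazarov's inequality. arXiv:1711.10696.
\bibitem{CN95} F. Comets and J. Neveu. The Sherrington--Kirkpatrick model of spin
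glasses and stochastic calculus: the high temperature case. \emph{Comm. Math.
Phys.} 166, 1995.
\bibitem{Eld11} R. Eldan. A polynomial number of random points does not determine
the volume of a convex body. \emph{Discrete Comput. Geom.} 46, 2011.
\bibitem{EL14} R. Eldan and J. Lehec. Bounding the norm of a log-concave vector
via thin-shell estimates. \emph{Geometric Aspects of Functional Analysis}, 2014.
arXiv:1306.3696.
\bibitem{GM83} M. Gromov and V. Milman. A topological application of the
isoperimetric inequality. \emph{Amer. J. Math.} 105, 1983.
\bibitem{KV25} Y. Kook and S. Vempala. Faster logconcave sampling from a cold
start in high dimension. arXiv:2505.01937.
\bibitem{KVZ24} Y. Kook, S. Vempala and M. Zhang. In-and-Out: algorithmic
diffusion for sampling convex bodies. arXiv:2405.01425.
\bibitem{LST21} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling
with a restricted Gaussian oracle. \emph{COLT}, 2021.
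\bibitem{LV17} Y. T. Lee and S. Vempala. Stochastic localization + Stieltjes
barrier = tight bound for log-Sobolev. arXiv:1712.01791.
\bibitem{Let26} B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
\bibitem{Mil10} E. Milman. Isoperimetric and concentration inequalities:
equivalence under curvature lower bound. \emph{Duke Math. J.} 154, 2010.
\bibitem{Naz03} F. Nazarov. On the maximal perimeter of a convex set in $\R^n$
with respect to a Gaussian measure. \emph{Geometric Aspects of Functional
Analysis}, 2003.
\bibitem{OAI26} OpenAI. A dimension-free logarithmic Sobolev inequality for
subgaussian log-concave measures. Preprint, github.com/openai/math, 2026.
\bibitem{SZ26} Song and Zhang. An $O(1)$ bound for the KLS constant.
arXiv:2610.01447.
\bibitem{Tal11} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}.
Springer, 2011.
\bibitem{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge
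University Press, 2018.
\end{thebibliography}

\end{document}
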